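# Exact Optimization Can Backfire in Set-Cover Instance Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the set-cover instance game of Johnson and Lu, each of $m$ agents buys a subset of an $n$-element universe at unit price per element, and receives a reward $R$ if a set-cover algorithm selects that subset. We ask whether a better algorithm leads to better equilibria, and show that it can lead to far worse ones.

Suppose that the algorithm always returns a minimum cover, breaking ties by a fair lottery that ignores the contents of the sets. For every sufficiently large $R$, infinitely many $n$ (the least of them polynomial in $R$), and every $m\ge Rn$, we construct a mixed Nash equilibrium whose cover always has $\Omega(n/\log R)$ sets. For the same parameters, every equilibrium under the greedy algorithm uses $O((n/R)\log^2R)$ sets in expectation, even if each missing element counts as an extra set. The gap can therefore be polynomial in $n$. The greedy bound, multiplied by $1/\varepsilon$, also holds for a $(1+\varepsilon)$-approximation algorithm.

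## 1 Introduction

Johnson and Lu [JL14] call a game an *algorithm instance game* when the agents' strategies form the input to an algorithm that determines the outcome. They ask how the choice of algorithm affects behavior. For whoever makes that choice, the question is which algorithm produces good solutions once the input has adapted to it.

Their example is a hiring market. Candidates acquire some of $n$ skills at a cost of one each. An employer runs a set-cover algorithm on the applications and pays $R$ to every candidate hired. A candidate can afford at most $R$ skills, so the employer cannot hope to cover all skills with fewer than $n/R$ hires. At the other extreme, one specialist per skill means $n$ hires.

Exact optimization looks like the right choice. It returns the smallest team on every input, and it appears to reward breadth. If two narrow candidates are hired, an outsider can learn the skills of both and replace them. With enough candidates, this argument shows that every pure equilibrium hires at most $2n/R$ people.

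We show that the argument fails, by nearly the largest possible factor, when candidates may randomize. For suitable large parameters, an exact optimizer that breaks ties by lottery can end up hiring $\Omega(n/\log R)$ people. In the same market, the greedy algorithm is within a factor $O(\log^2R)$ of the ideal $n/R$ in every equilibrium.

### 1.1 Discussion and Related Work

Johnson and Lu study pure equilibria under two versions of the greedy algorithm. They show that the deterministic version has none when agents outnumber elements and $R>2$. They do not consider mixed equilibria, exact algorithms, or the employer's cost.

The closest precedent for our separation comes from auctions. Lucier and Borodin [LB10] show that greedy allocation algorithms approximately keep their guarantees in equilibrium. Hartline, Hoy and Taggart [HHT14] compare pay-your-bid auctions of $g$ goods to single-minded bidders. Exact winner determination can lose a factor $g$ in welfare, while a greedy rule loses $O(\sqrt g)$; see also [DK15] and the survey [Har26]. In their example, exact optimization fails at a pure equilibrium because the bids misrepresent the bidders' values. In our game the agents are identical, the algorithm optimizes the employer's true objective, and pure equilibria are good. The two loss factors are also much further apart: $\Omega(R/\log R)$ against $O(\log^2R)$.

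Akbarpour et al. [AKL+23] study investment before a truthful mechanism is run. There, exact optimization gives a single investor efficient incentives, and a nearly exact algorithm can destroy them. We find the opposite pattern under a fixed reward. Anagnostides et al. [ABL+26] bound equilibrium losses when a principal designs payments for costly contributions. Here the payment is fixed and only the selection algorithm varies.

We borrow several standard ideas. The upper bound uses a random deviation that is independent of the other agents' play, as in smoothness arguments [Rou15, ST13]. The construction uses a discrete form of the uniform equilibrium of the all-pay auction [BKV96], edge matching in the manner of Wang tiles, and the usual first-moment proof of expansion.

### 1.2 Summary of Results

The employer's cost is the number of agents hired plus the number of elements that nobody offers. Its expectation is at least $n/R$ in every equilibrium of every algorithm. Assuming $n\ge R\ge2$ and $m\ge Rn$, we prove the following.

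- **Greedy algorithms (Theorem 1).** Every coarse correlated equilibrium, and hence every Nash equilibrium, has expected cost $O((n/R)\log^2R)$. Adding a short greedy prefix to a minimum cover gives a $(1+\varepsilon)$-approximation with the same guarantee, up to a factor $1/\varepsilon$.
- **Exact algorithms (Theorem 2, the main result).** For all large $R$ and infinitely many $n$, starting at $n\le R^{67}$, every exact algorithm with lottery tie-breaking has a mixed Nash equilibrium of cost $\Omega(n/\log R)$. No outcome of an exact algorithm costs more than $n$, so this is tight up to the logarithm.
- **Pure equilibria (Theorem 3).** If $m>Rn$, every pure equilibrium of an exact algorithm costs at most $2n/R$.

Section 2 gives the model. Section 3 treats the greedy case (§3.1) and the exact case (§3.2), and Section 4 concludes.

## 2 Model

Each agent $i\in\{1,\dots,m\}$ chooses a subset $S_i$ of a universe $\mathcal U$ of size $n$. Given $\mathcal S=(S_1,\dots,S_m)$, an algorithm *hires* a set $\mathcal C$ of agents whose subsets cover $\bigcup_iS_i$. Agent $i$ has utility
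$$u_i(\mathcal S)=R\cdot\Pr[i\in\mathcal C]-|S_i|.$$
This is the set-cover instance game (SCIG) of [JL14], scaled so that $R$ is their ratio $\beta/\alpha$. The *cost* of an outcome is $|\mathcal C|+|\mathcal U\setminus\bigcup_iS_i|$.

A distribution over profiles is a *coarse correlated equilibrium* if no agent gains in expectation by switching to a fixed set. It is a *mixed Nash equilibrium* if, in addition, the agents choose independently. Equilibrium utilities are nonnegative, so $\mathbb E|\bigcup_iS_i|\le R\,\mathbb E|\mathcal C|$. For $R\ge1$ the expected cost is therefore at least $n/R$.

### 2.1 The Greedy and Exact Algorithms

The greedy algorithm repeatedly selects a set with the most uncovered elements. It breaks ties by an order on the agents, which is fixed in $G_d$ and uniformly random in $G_n$.

An algorithm is *exact* if it always returns a cover of the minimum size, denoted OPT. For $0<\varepsilon\le1$, the algorithm $E_\varepsilon$ returns any minimum cover together with the first $\lfloor\varepsilon\,\mathrm{OPT}\rfloor$ selections of $G_d$. Its output has size at most $(1+\varepsilon)\mathrm{OPT}$.

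A *lottery* is a random strict ranking of all sets of agents. It is drawn independently of $\mathcal S$, and its distribution is invariant under renaming the agents. An *exact algorithm with lottery tie-breaking* returns the highest-ranked minimum cover. One example returns a uniformly random minimum cover. Another, the analogue of $G_n$, shuffles the agents and returns the lexicographically first minimum cover.

## 3 Equilibrium Analysis

### 3.1 The Greedy Case

When the greedy algorithm makes slow progress, a random set of moderate size beats its next selection. An outsider can exploit this without knowing which sets the others have chosen.

**Theorem 1.** *Let $n\ge R\ge2$ and $m\ge Rn$. Every coarse correlated equilibrium of the SCIG has expected cost $O((n/R)\log^2R)$ under $G_d$ or $G_n$, and $O(\varepsilon^{-1}(n/R)\log^2R)$ under $E_\varepsilon$.*

*Proof.* For $G_d$ and $G_n$, put $\varepsilon=1$ and let $f(\mathcal S)$ be the size of the greedy cover under the realized order. For $E_\varepsilon$, let $f(\mathcal S)=\mathrm{OPT}$. In each case $|\mathcal C|\le2f\le2n$, and deleting an agent who is not hired leaves $f$ unchanged.

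Some agent $i$ is hired with probability at most $2n/m\le2/R$, and so has utility at most $2$. If $i$ deviates to an independent random set $T$, the equilibrium condition gives
$$\Pr[T\text{ is hired}]\le(\mathbb E|T|+2)/R.\tag{1}$$
Taking $T$ to be a singleton shows that each element is missing with probability at most $3/R$.

Fix $\mathcal S_{-i}$ and the order. Let $V_x$ be the part of $\mathcal U$ left uncovered after $x$ greedy steps on $\mathcal S_{-i}$, constant once the algorithm stops. Let $g_x=|V_x|-|V_{x+1}|$. Put $a=\lfloor\varepsilon f(\mathcal S_{-i})\rfloor$ for $E_\varepsilon$, and $a=\infty$ otherwise.

If $|T\cap V_x|>g_x$ for some $x<a$, then $T$ is hired. Otherwise $f$ and the first $a$ greedy selections would be the same with and without $T$, which contradicts the greedy rule.

Let $1\le t\le R$, and let $T$ contain each element independently with probability $t/n$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [KB80]. So either $T$ is hired with probability at least $1/2$, or $g_x>(t/n)|V_x|-1$ for all $x<a$. In the second case,
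$$|V_{x+1}|-n/t\le(1-t/n)(|V_x|-n/t)\qquad\text{for all }x<a.$$
Put $x_0=\lceil(n/t)\ln t\rceil$. If $a\ge x_0$, then $|V_{x_0}|\le2n/t$ and $f(\mathcal S_{-i})\le x_0+2n/t$. If $a<x_0$, then $\varepsilon f(\mathcal S_{-i})<x_0$. Either way $f(\mathcal S_{-i})\le\Lambda n/t$, where $\Lambda=(\ln R+3)/\varepsilon$.

It follows from (1) that $\Pr[f(\mathcal S_{-i})>\Lambda n/t]\le6t/R$. Integrating gives $\mathbb Ef(\mathcal S_{-i})\le(\Lambda n/R)(1+6\ln R)$. Finally, $\mathbb E|\mathcal C|\le2\,\mathbb Ef(\mathcal S_{-i})+4n/R$. ∎

### 3.2 The Exact Case

An exact algorithm has no use for a large set unless that set makes other sets unnecessary. We exploit this by building many rigid partitions of $\mathcal U$ into blocks of size $\Theta(\log R)$, with each block held by one *incumbent*.

A much smaller population of *bidders* buys unions of a few blocks and competes in small all-pay auctions. These auctions serve two purposes. Their combined outcome decides which partition is used, so an outsider cannot predict which blocks to replace. Their occasional ties punish any incumbent who drops an element.

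**Theorem 2.** *There are absolute constants $c,R_0>0$ such that, for every $R\ge R_0$, the following holds for infinitely many $n\ge R$, the least of which is at most $R^{67}$. For every $m\ge Rn$ and every exact algorithm with lottery tie-breaking, the SCIG has a mixed Nash equilibrium in which, with probability one, every element is offered and at least $cn/\log R$ agents are hired.*

Theorems 1 and 2 together give the separation.

**Corollary 1.** *This equilibrium costs $\Omega(R/\log^3R)$ times as much as any equilibrium under $G_d$ or $G_n$ with the same $n$, $m$ and $R$. For the least $n$, this factor is $n^{\Omega(1)}$.*

We first describe the construction, then prove four lemmas, and then prove Theorem 2.

#### Parameters

Fix a sufficiently large absolute constant $q$ divisible by $4$, and put
$$D=5q/4,\qquad v^*=D+\tfrac12,\qquad\theta=3+3D(3D+2),\qquad\eta=q^{-5}.$$
Let $R$ be sufficiently large in terms of $q$, and put
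$$\ell=\lceil\log_2R\rceil,\quad K=8q^5\ell,\quad k=K+6\ell+1,\quad L=\Big\lfloor\frac R{kv^*}\Big\rfloor,\quad v=\frac R{kL},\quad d=\lceil R^{12}\rceil.$$
Let $N\ge R^{27}$ be any integer. Then $k=\Theta(\log R)$, $v\ge v^*$, and $v\to v^*$ as $R\to\infty$.

In the proofs below, constants hidden by $O(\cdot)$ do not depend on $q$, while those hidden by $O_q(\cdot)$ may. The notation $o(1)$ refers to $R\to\infty$, uniformly in $N$, $m$ and the lottery.

#### The blocks

The *sites* are the $s=dN^2$ vertices $(r,x)$ of the six-regular torus $\mathbb Z_d\times\mathbb Z_N^2$. Orient its edges arbitrarily. The sites with first coordinate $r$ form *region* $r$. The universe has $n=sk$ elements, of three kinds:

- one *center* for each site;
- $K$ *padding* elements $(r,x,\tau)$, $\tau\in[K]$, for each site $(r,x)$;
- $2\ell$ *links* $(g,\tau,0)$ and $(g,\tau,1)$, $\tau\in[\ell]$, for each edge $g$.

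There is one block for each site $(r,x)$, *mode* $j\in[L]$ and *style* $\sigma\in[q]$. It has the following $k$ elements.

- It contains the center of its site.
- It contains the padding elements $(r,\pi_{j,\sigma,\tau}(x),\tau)$ for $\tau\in[K]$. The permutations $\pi_{j,\sigma,\tau}$ of $\mathbb Z_N^2$ come from Lemma 1.
- On each incident edge $g$, the block has an $\ell$-bit code $c_1\cdots c_\ell$. This encodes $(j,\sigma)$ if $g$ lies within a region, and only $j$ if $g$ joins two regions. The block contains the links $(g,\tau,c_\tau)$ if its site is the tail of $g$, and the links $(g,\tau,1-c_\tau)$ if its site is the head.

Two blocks at the ends of an edge cover all its links exactly when their codes on it agree.

A *lot* is the family of $N^2$ blocks with a given region, mode and style. A *tiling* consists of one lot in each region, all of the same mode. Every tiling partitions $\mathcal U$ into $s$ blocks.

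**Lemma 1.** *The permutations can be chosen so that any $t\le N$ blocks together contain at least $(K-3)t$ padding elements.*

*Proof.* Different regions have disjoint padding, so it suffices to treat one region. Choose the permutations independently and uniformly. Fix $t$ blocks and expose their $Kt$ padding elements one at a time. Each repeats an earlier element with conditional probability at most $t/(N^2-t)\le2t/N^2$. The probability of at least $3t$ repeats is therefore at most
$$\binom{Kt}{3t}(2t/N^2)^{3t}\le(2Kt/N^2)^{3t}.$$
There are at most $(RN^2)^t$ choices of the blocks. The total failure probability is at most $\sum_{t\ge1}(8RK^3/N)^t<1$. ∎

#### The strategies

Each block has one incumbent, who plays that block. Each pair consisting of a region and a mode has two bidders. All other agents are *idle* and play $\emptyset$. There are $Lqs+2Ld<Rn$ incumbents and bidders, so some agents are idle.

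A bidder picks one of the $q$ lots of its region and mode uniformly. Independently, it draws a *bid* $b\in\{0,2,3,\dots,D\}$ with probability $p_b$. It then plays the union of a uniformly random set of $b$ blocks from its lot. A bid of $0$ is an *abstention*.

We will choose $p$ close to the distribution
$$p^*_b=\frac q{(q-1)v^*}\quad(2\le b\le D),\qquad p^*_0=\frac{q-2}{4(q-1)v^*}.$$
For $2\le y\le D$, define
$$w_y(p)=1-\Big(1-\frac1q\Big)\Big(\frac{p_y}2+\sum_{b>y}p_b\Big).\tag{2}$$
Then $w_y(p^*)=y/v^*$.

Let $\mathcal P$ be a small closed ball around $p^*$ in the coordinates $p_2,\dots,p_D$. Its radius depends only on $q$. We take it small enough for Lemma 4, and small enough that $p_b\ge p_b^*/2$ throughout $\mathcal P$ for every bid $b$, including $0$. For now, $p\in\mathcal P$ is arbitrary.

#### Minimum covers after a deviation

Fix any agent, called the *deviator*, and let it play a fixed set $T$ with $|T|\le R$. We use $T$ to denote this agent as well. The other bidders are its *rivals*. If the deviator is an incumbent or a bidder, its region is the *home region*. If it is an incumbent, its block is *vacant*.

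A rival *absorbs* the blocks that make up its set. The set $T$ *absorbs* a block if it misses fewer than $\theta$ of that block's padding elements. Let $b_j$ be the number of blocks of mode $j$ absorbed by $T$.

By Lemma 1, any $t\le N$ absorbed blocks force $|T|\ge(K-3-\theta)t$. Since $K-3-\theta\ge(1-\eta)k$, we obtain
$$|T|\ge(1-\eta)k\sum_jb_j.\tag{3}$$
In particular, $T$ absorbs at most $R$ blocks. Lemma 1 also shows that a union of at most $D$ blocks absorbs no further block, because $K>\theta+3(D+1)$.

A *plan* $P=(\omega,H)$ consists of a tiling $\omega$ and a set $H$ of agents. The set $H$ may contain $T$, and it may contain non-abstaining rivals whose lots belong to $\omega$. The *size* $|P|$ is $|H|$ plus the number of blocks of $\omega$ not absorbed by any member of $H$.

The plan is *admissible* if none of these unabsorbed blocks is vacant. Its *team* then consists of $H$ and the incumbents of the unabsorbed blocks. This team is a cover if $T\notin H$. It is also a cover if $T$ contains every block that it absorbs.

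**Lemma 2.** *For every minimum cover $\mathcal C$ there is a plan $P$, hiring $T$ exactly when $\mathcal C$ does, such that:*

1. *either $P$ is admissible and $\mathcal C$ is its team, or $|\mathcal C|>|P|$;*
2. *if $P$ is inadmissible, then $|\mathcal C|>|P|+3D$.*

*Proof.* Some tiling has no vacant block. So every element is offered, and $|\mathcal C|\le s$. Let $F$ be the family of blocks held by hired incumbents other than the deviator.

We first show that $F$ contains almost all of one tiling. Let $W$ be the union of $T$ and the rivals' sets, so that $|W|\le2LdDk+R\le3dR$. Call a site *bad* if it does not have exactly one block in $F$, or if an incident edge has a link in $W$.

A site with no block in $F$ has its center in $W$, so there are at most $|W|$ such sites. Since $|F|\le s$, at most $|W|$ sites have several blocks. Links in $W$ account for at most $2|W|$ sites. Hence at most $z=12dR$ sites are bad. Note that $(D+1)z^2\le N$.

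The blocks at two adjacent good sites must have the same code on the edge between them. Suppose that region $r$ has $z_r$ bad sites. Its rows and columns without bad sites form a connected set that contains all but at most $z_r^2$ of its sites. The blocks on this set share a mode and a style. These connected sets in consecutive regions are joined by an edge, so all of them share a mode. Thus there is a tiling $\omega$ such that $Y=\omega\setminus F$ has at most $z^2$ blocks.

Let $H$ consist of the hired rivals whose lots belong to $\omega$, together with $T$ if it is hired. Put $P=(\omega,H)$. Let $X$ be the set of hired agents that neither lie in $H$ nor are incumbents of $\omega$. Let $A$ be the family of blocks of $\omega$ absorbed by members of $H$, and put $Y'=Y\setminus A$. Then $|\mathcal C|=s-|Y|+|H|+|X|$. This gives $|X|\le|Y|$ and
$$|\mathcal C|-|P|=|X|-|Y'|+|A\setminus Y|.\tag{4}$$

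The sets of the agents in $X$ are made up of at most $D|X|$ blocks, all outside $\omega$. These blocks must cover at least $\theta$ padding elements of each block in $Y'$. Applying Lemma 1 to them together with $Y'$ gives
$$\theta|Y'|\le3(|Y'|+D|X|),\qquad\text{so}\qquad|X|\ge(3D+2)|Y'|.$$
Therefore (4) is nonnegative. It vanishes only if $X=Y'=\emptyset$ and $A=Y$, and then $\mathcal C$ is the team of $P$. If $P$ is inadmissible, the vacant block lies in $Y'$, and (4) exceeds $3D$. ∎

#### Reduction to one mode

A *collision* occurs if two agents absorb the same block, or if a rival absorbs the vacant block. Suppose that there is no collision, and fix a mode $j$ with $b_j\le D$.

The *score* $Z_\lambda$ of a lot $\lambda$ is the sum of $b-1$ over the nonzero bids $b$ that rivals place on it. Let $y_\lambda$ be the number of its blocks absorbed by $T$. A plan that hires all rivals bidding on its tiling has size
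$$s-\sum_\lambda Z_\lambda\ \ \text{without }T,\qquad s+1-\sum_\lambda(Z_\lambda+y_\lambda)\ \ \text{with }T,\tag{5}$$
where the sums run over the lots of the tiling.

Call the smallest admissible plans of mode $j$ *best*. They hire all rivals bidding on their tilings. Let $\varphi$ be the probability, over the lottery, that the highest-ranked team of a best plan contains $T$. By the symmetry of the lottery, $\varphi$ depends on the rivals only through their lots and bids.

We will repeatedly use one consequence of that symmetry. Suppose that the teams of the best plans are obtained by choosing freely, in each region, among disjoint groups of agents of equal size. Then the groups in any one region are equally likely to be chosen.

A region is *touched* if it is the home region or contains a block, of any mode, absorbed by $T$. There are at most $R+1$ touched regions. Define $h_j$ by first maximizing $\varphi$ over the lots and bids in untouched regions, and then taking the expectation over those in touched regions. If $b_j>D$, put $h_j=1$. By (5), $h_j=0$ when $b_j=0$.

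Call mode $j$ *tight* in either of the following cases.

- The deviator is a bidder of mode $j$, we have $2\le b_j\le D$, and all $b_j$ blocks lie in one lot of the home region. If the rival in that region picks the same lot or bids less, then $\varphi=1$. Otherwise $\varphi=1/2$ if the bids are equal, and $\varphi=0$ if the rival bids more. Hence $h_j=w_{b_j}(p)$.
- The deviator is an incumbent of mode $j$, and its own block is the only absorbed block of that mode. The lots with the highest score in the home region are then equally likely to be chosen. Hence $h_j=1/q$.

At most one mode is tight.

**Lemma 3.** *We have*
$$\Pr[T\text{ is hired}]\le\frac1L\sum_jh_j+R^{-2}.$$
*Suppose further that mode $j$ is tight and contains all the blocks absorbed by $T$. Let $T_0$ be the union of these blocks.*

1. *If $T\supseteq T_0$, then $\Pr[T\text{ is hired}]\ge h_j/L-R^{-2}$.*
2. *If $T\not\supseteq T_0$, then $\Pr[T\text{ is hired}]\le(h_j-q^{-4})/L+R^{-2}$.*

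*Proof.* Let $Q_j$ be the sum, over the untouched regions, of the highest score of mode $j$. Let $J$ maximize $Q_j$, with ties broken uniformly. The $Q_j$ are independent and identically distributed. So $J$ is uniform on $[L]$, and it is independent of all choices in the touched regions.

Put $\Delta=2D(R+1)+R$. Call an outcome *typical* if there is no collision and $Q_J>Q_j+\Delta$ for all $j\ne J$.

Each difference $Q_j-Q_{j'}$ is a sum of at least $d/2$ independent, identically distributed terms. The terms are bounded by $2D$, and their variance is bounded below in terms of $q$. By the Berry–Esseen theorem [Fel71], the distribution function of the sum is within $O_q(d^{-1/2})$ of a normal one with the same mean and variance. Hence
$$\Pr[|Q_j-Q_{j'}|\le\Delta]=O_q(\Delta/\sqrt d)=O_q(R^{-5}).$$
There are at most $R^2$ pairs of modes, and a collision has probability $O_q((Ld+R)/N^2)$. So the outcome is typical with probability at least $1-R^{-2}$.

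Fix a typical outcome. There is a cover of size $s-Q_J$: use highest-scoring lots of mode $J$ in the untouched regions, and use only incumbents elsewhere, avoiding the vacant block. Every plan of a mode $j\ne J$ has size at least $s-Q_j-\Delta>s-Q_J$. So the plan given by Lemma 2 always has mode $J$.

Suppose that $b_J\le D$, since otherwise $h_J=1$. If the plan from Lemma 2 is inadmissible, change its lot in the home region and dismiss the rivals there. This makes it admissible and adds at most $3D$ to its size. Thus every minimum cover either is the team of an admissible plan of mode $J$, or is strictly larger than such a plan.

If every best plan hires $T$, then $\varphi=1$. Otherwise some best plan omits $T$, and its team is a cover. The minimum covers are then the teams of all best plans that omit $T$, together with the teams of some best plans that hire $T$. Discarding teams that contain $T$ cannot help $T$ in the lottery. In both cases $T$ is hired with probability at most $\varphi$. Averaging proves the first claim.

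In case 1, the team of every admissible plan is a cover. So on typical outcomes the hiring probability equals $\varphi$, which gives the lower bound.

In case 2, a best plan that hires $T$ must use the lot of $T_0$, and its team misses the elements of $T_0\setminus T$. So $T$ is not hired when some best plan omits it. This removes the contribution of ties from $h_j$. For a bidder, that contribution is $(1-1/q)p_{b_j}/2$. For an incumbent, it is at least $p_0^2/q$, from the event that both rivals abstain. Both quantities exceed $q^{-4}$. ∎

#### The local auctions

The next lemma shows that the deviator loses a fixed fraction of the price of a block in every non-tight mode that it enters. Put $\rho_j=v/q-1>0$ if the deviator is an incumbent of mode $j$, and $\rho_j=0$ otherwise.

**Lemma 4.** *If $b_j\ge1$ and mode $j$ is not tight, then $vh_j\le b_j+\rho_j-1/25$.*

*Proof.* For $b_j>D$ this follows from $v=D+1/2+o(1)$. So let $b=b_j\le D$.

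We prove the inequality with $1/20$ in place of $1/25$, taking $p=p^*$ and $v=v^*$. Every bound on $\varphi$ used below is $O_q(1)$ and depends only on the lots and bids in at most $D+1$ touched regions. Such a bound also applies to the maximum in the definition of $h_j$. Its expectation changes arbitrarily little over a sufficiently small ball $\mathcal P$. The stated inequality therefore follows for large $R$.

With these values, every bid has probability $O(1/v)$, and
$$v/q=5/4+O(1/v),\qquad vp_0=1/4+O(1/v).$$

We leave to Step 4 the case of an incumbent of mode $j$ that absorbs its own block. If such an incumbent does not absorb its block, no admissible plan uses its lot. Call that lot *closed*, and call all other lots of mode $j$ *open*.

Let $M_r$ be the highest score of an open lot in region $r$. The open lots attaining it are *leaders*. Define the *gain* of region $r$ as
$$\gamma_r=\max_\lambda(Z_\lambda+y_\lambda)-M_r,$$
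where the maximum is over its open lots. By (5), $\varphi=0$ if the total gain is $0$, and $\varphi=1$ if it is at least $2$.

An open lot is *used* if $y_\lambda\ge1$. Let $t$ be the number of used lots. If $t=0$, then $h_j=0$ and we are done. For a used lot $\lambda$, let $\varphi_\lambda$ be the value of $\varphi$ when $T$ absorbs only its blocks in $\lambda$.

If $y_\lambda=1$, exchanging $T$ with the incumbent of its block shows that $\varphi_\lambda\le1/2$. Equality holds when $\lambda$ is the sole leader.

**Step 1: a single lot.** Write $y=y_\lambda$. We claim that
$$v\,\mathbb E\varphi_\lambda\le y-1/5,\tag{6}$$
unless the deviator is a bidder of mode $j$, the lot $\lambda$ is in its home region, and $y\ge2$. In that exceptional case $v\,\mathbb E\varphi_\lambda=y$, by (2).

First take $y=1$ in such a bidder's home region. The lot is a leader with probability at most $1/q+p_0$, so $v\,\mathbb E\varphi_\lambda\le3/4+O(1/v)$. In all remaining cases the region has two rivals.

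Suppose that $y\le10$. With probability at most $1/q$, exactly one rival picks $\lambda$ and it bids strictly more than the other. Outside this event, the necessary condition $Z_\lambda+y-1\ge M_r$ requires one of the following:

- both rivals pick $\lambda$ or the closed lot;
- exactly one does, and the other's bid is among at most $11$ values determined by the first rival's choice;
- neither does, and both bid at most $10$.

Each of these has probability $O(1/v^2)$. Hence $v\,\mathbb E\varphi_\lambda\le\frac58\min(y,2)+O(1/v)$, which gives (6).

Now suppose that $y>10$, and put $a=y/v$. With probability at least $1-4/q$, independently of the bids, neither rival picks $\lambda$ or the closed lot. In that event, $\varphi_\lambda$ is at most the chance that the bid $y$ wins a three-way auction with fair tie-breaking. Rivals who share a lot can only lower this chance. Averaged over the bids, it equals
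$$\Big(\sum_{b'<y}p_{b'}+\frac{p_y}2\Big)^2+\frac{p_y^2}{12}\le a^2+O(1/v^2),$$
since the expression in parentheses is at most $w_y(p^*)=a$. Thus $\mathbb E\varphi_\lambda\le a^2+4(1-a^2)/q+O(1/v^2)$, and
$$y-v\,\mathbb E\varphi_\lambda\ge v(1-a)\Big(a-\frac{4(1+a)}q\Big)-O(1/v).$$
The main term is concave in $y$. As $q\to\infty$, it tends to $5$ at $y=10$ and to $1/2$ at $y=D$. This proves (6).

**Step 2: combining lots.** Call region $r$ *irregular* if $\gamma_r\le1$ and it has a used lot $\lambda$, not the sole leader, with $Z_\lambda+y_\lambda\in\{M_r,M_r+1\}$. Let $\mathcal B$ be the event that some region is irregular and a different region has gain $1$. We claim that outside $\mathcal B$,
$$\varphi\le\sum_{\lambda\text{ used}}\varphi_\lambda.\tag{7}$$
There are four cases.

- If all gains are $0$, then $\varphi=0$.
- If some gain is at least $2$, then some $\varphi_\lambda$ equals $1$.
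- If two regions have gain $1$, neither is irregular. Each then has a sole leader with $y_\lambda=1$, which contributes $1/2$ to the sum.
- Otherwise one region has gain $1$ and the rest have gain $0$. The rest are not irregular, so no best plan chooses a used lot in them. Classify the best plans that hire $T$ by their lot $\lambda$ in the first region. Each class is exactly the family of best plans hiring $T$ in the definition of $\varphi_\lambda$. The best plans that omit $T$ are the same as in that definition. A union bound gives (7).

We now bound $\Pr[\mathcal B]$. Consider a used lot $\lambda$ in a region with two rivals, neither of whom picks the closed lot. It can make the region irregular in two ways.

- No rival bids on $\lambda$, and $M_r\in\{y_\lambda-1,y_\lambda\}$. Only $O(y_\lambda)$ pairs of bids allow this.
- One rival bids on $\lambda$, and the other's score is $Z_\lambda+y_\lambda-1$ or $Z_\lambda+y_\lambda$.

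Together these have probability $O(y_\lambda/v^2)$. The event that a rival picks the closed lot has probability $O(1/v)$. A region with only one rival is irregular only if that rival abstains or has score $\bar y-1$ or $\bar y$, where $\bar y$ is the largest $y_\lambda$ in the region. This also has probability $O(1/v)$. Summing,
$$\sum_r\Pr[r\text{ is irregular}]=O(b/v^2+1/v)=O(1/v).$$

Next, a region with $t_r\ge1$ used lots has gain $1$ with probability $O(t_r/v)$. Indeed, this requires either that a rival pick a used or closed lot, or that $M_r=y_\lambda-1$ for some used lot $\lambda$. Different regions are independent, so $\Pr[\mathcal B]=O(t/v^2)$. Consequently,
$$vh_j\le\sum_{\lambda\text{ used}}v\,\mathbb E\varphi_\lambda+O(t/v).\tag{8}$$

**Step 3: adding up the losses.** Let $t'$ be the number of used lots that are exceptions to (6). If $t'=0$, then (8) gives $vh_j\le b-t/5+O(t/v)$.

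If $t'\ge1$, then $t\ge2$, because the mode is not tight. When the rival in the home region abstains, all $t'$ exceptional lots have $\varphi_\lambda=1$, although $\varphi\le1$. We may therefore subtract $(t'-1)vp_0\ge(t'-1)/5$ from the right side of (8). Together with (6), this gives $vh_j\le b-(t-1)/5+O(t/v)$.

In both cases $vh_j\le b-t/10+O(t/v)\le b-1/20$.

**Step 4: an incumbent that absorbs its own block.** Let $\lambda_0$ be its lot. Compare it with an idle agent that plays $T$ while the incumbent stays in place. The only difference is that plans using $\lambda_0$ without $T$ have become inadmissible. This changes $\varphi$ only if one of those plans was best, which requires that $\lambda_0$ be a leader and that $y_{\lambda_0}=1$. So if $y_{\lambda_0}\ge2$, Step 3 applies.

If $y_{\lambda_0}=1$, then $t\ge2$, because the mode is not tight. By the case $y\le10$ of Step 1, the lot $\lambda_0$ is a leader with probability at most $1/q+O(1/v^2)$. On that event, bound $\varphi$ by $1$. Off that event $\varphi_{\lambda_0}=0$, and Step 2 applies. Hence
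$$vh_j\le\frac vq+(b-1)-\frac{t-1}5+O(t/v)\le b+\rho_j-\frac1{20}.\qquad∎$$

#### The equilibrium

*Proof of Theorem 2.* We first choose $p$ so that the bidders are exactly indifferent.

Suppose that a bidder plays a union of $y$ blocks from one of its lots, where $2\le y\le D$. Every plan is then admissible, and every team is a cover. By Lemma 2, the minimum covers are exactly the teams of the smallest plans.

This description is unchanged if we permute the regions, the modes, the lots of one region and mode, the blocks of one lot, or a pair of bidders. So the bidder's hiring probability $\Pi_y(p)$ depends neither on the blocks it chose nor on its identity. This probability is a polynomial in $p$. By Lemma 3,
$$\xi_y(p):=L\,\Pi_y(p)-w_y(p)\quad\text{satisfies}\quad|\xi_y(p)|\le1/R\quad\text{on }\mathcal P.$$

The affine map $w=(w_2,\dots,w_D)$ in (2) is triangular and invertible. For large $R$, the continuous map
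$$p\longmapsto w^{-1}\big((y/v-\xi_y(p))_{2\le y\le D}\big)$$
sends $\mathcal P$ into itself. Brouwer's theorem gives a fixed point $p$. At that point $R\,\Pi_y(p)=yk$ for every $y$, so every action in a bidder's support has utility zero.

Idle agents also have utility zero. By Lemma 3, an incumbent has utility at least $k(v/q-1)-1/R>0$. Thus any deviator's original utility $u^*$ satisfies
$$u^*\ge0\qquad\text{and}\qquad u^*\ge k\sum_j\rho_j-1/R.$$

Now consider a deviation $T$. The empty set earns zero, and sets larger than $R$ earn less than zero. So assume that $1\le|T|\le R$. There are three cases.

*Case 1: $T$ absorbs no block.* By Lemma 3, its utility is at most $1/R-1<0$.

*Case 2: $T$ absorbs a block in a non-tight mode.* By Lemma 3 and (3),
$$u(T)\le k\sum_j\big(vh_j-(1-\eta)b_j\big)+1/R.$$
Since $\eta(D+1)\le1/100$, the terms of the sum are bounded as follows.

- A mode with $b_j=0$ contributes $0\le\rho_j$.
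- The tight mode, if there is one, contributes at most $\rho_j+1/100+o(1)$.
- Every other mode contributes at most $\rho_j-3/100$. For $b_j\le D+1$ this follows from Lemma 4, and larger values of $b_j$ only decrease the term.

At least one mode is of the last kind. Hence $u(T)\le k\sum_j\rho_j-k(1/50-o(1))<u^*$.

*Case 3: all absorbed blocks lie in a tight mode.* Their union $T_0$ is in the deviator's support, so $u(T_0)=u^*$. If $T\supsetneq T_0$, Lemma 3 gives $u(T)\le u^*+2/R-1<u^*$. If $T\not\supseteq T_0$, Lemma 3 and (3) give
$$u(T)\le u^*+2/R-kvq^{-4}+\eta kD<u^*.$$

The strategies therefore form a mixed Nash equilibrium.

The incumbents offer every element. The bidders hold at most $2LdD$ centers in total, and each incumbent holds one. So every cover has at least
$$s-2LdD\ge\frac s2=\frac n{2k}$$
members. Since $q$ is an absolute constant, this is at least $cn/\log R$ for an absolute $c>0$. Finally, $n=dN^2k$ for an arbitrary integer $N\ge R^{27}$, and the least such $n$ is at most $R^{67}$. ∎

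We finish by showing that randomization is essential to Theorem 2.

**Theorem 3.** *Let $n\ge R>1$ and $m>Rn$. Under any exact algorithm, every pure Nash equilibrium has cost at most $2n/R$.*

*Proof.* An agent with a nonempty set is hired with probability at least $1/R$, and at most $n$ agents are hired. So some agent plays $\emptyset$ and earns zero. Every element is offered, since otherwise this agent could earn $R-1$ with a singleton.

If $\mathrm{OPT}=1$, we are done. Otherwise fix a minimum cover, and assign each element to a member that holds it. Some two members receive at most $2n/\mathrm{OPT}$ elements in total. By playing those elements, the idle agent lowers the optimum and is hired with certainty. Hence $R\le2n/\mathrm{OPT}$. ∎

## 4 Concluding Remarks

In the SCIG, an algorithm's approximation ratio does not predict the quality of its worst equilibrium. For the parameters of Theorem 2, exact optimization with lottery tie-breaking can exceed the ideal cost $n/R$ by a factor $\Omega(R/\log R)$. Allowing one percent more hires, chosen greedily, reduces that factor to $O(\log^2R)$. The greedy rule rewards a broad applicant who knows nothing about the other applications. The exact rule may reward breadth only when the applicant can guess which cover will be used.

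Theorem 2 concerns the worst equilibrium, and the one we construct gives different roles to identical agents. Its constants are large, and we have not tried to reduce the exponent $67$. The proof also uses the lottery assumption, so it does not cover fixed priorities or tie-breaking rules that inspect the sets, such as a preference for larger ones. We leave open whether some such rule lets an exact algorithm match the greedy guarantee.
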